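# Bayesian Quickest Change-Point Detection with Sampling Right Constraints: The Optimal Delay up to o(1)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian quickest change detection when each observation consumes a sampling right and rights are replenished at random. Geng, Bayraktar and Lai proved that greedy sampling with a posterior threshold is first order optimal as the false alarm level $\alpha$ tends to zero, and they left higher order optimality open. We first show that their scheme is within an explicit additive constant of the optimum for every $\alpha$, every storage capacity and every replenishing process. This requires only a finite Kullback–Leibler divergence, and it also determines the optimal delay under a fixed sampling budget up to a constant. We then turn to i.i.d. replenishment with finite capacity. Under second moment and non-lattice conditions, we determine the optimal delay up to an additive $o(1)$ and construct a scheme that attains it. For Bernoulli replenishment the scheme is explicit: it hoards rights until a change is likely and then spends them. Under mild conditions the greedy scheme misses the optimal constant term, and its loss can be arbitrarily large.

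## I. Introduction

In Bayesian quickest detection [2], the density of a sequence of observations changes from $f_0$ to $f_1$ at a geometric time with parameter $\rho$. An observer must detect the change with the least average delay while keeping the false alarm probability below $\alpha$. A sensor that runs on a battery or on harvested energy cannot observe in every time slot, so it must also decide when to sample.

Geng, Bayraktar and Lai [1] modeled this restriction by sampling rights. Their main asymptotic result [1, Theorems 5 and 6] concerns i.i.d. replenishment and finite capacity. Under two quick convergence assumptions, it states that the optimal average detection delay is

$$\mathrm{ADD}^*(\alpha)=\frac{|\log\alpha|}{q}\,(1+o(1)),\qquad q=\tilde p\,D(f_1\|f_0)+|\log(1-\rho)|,$$

and that greedy sampling with a threshold rule attains it. Here $\tilde p$ is the long-run sampling rate of the greedy strategy. For a fixed budget of $N$ observations they gave upper and lower bounds, which do not match in general. They proposed two further problems: a higher order optimal solution under the stochastic constraint, and a low complexity algorithm under the fixed budget. This paper addresses both.

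We begin with an arbitrary replenishing process. Theorem 1 bounds the excess delay of the greedy scheme by a constant that does not depend on $\alpha$, the capacity, the initial stock or the replenishing process. The quick convergence assumptions are not needed. The fixed budget is a special case, and Corollary 1 gives its optimal delay up to $O(1)$, uniformly in $N$.

We then consider the stochastic constraint of [1]. Our main result, Theorem 2, has the form

$$\mathrm{ADD}^*(\alpha)=\frac{|\log\alpha|}{q}+\text{constant}+o(1).$$

It identifies the constant and a scheme that attains it. The proof rests on an exact identity that separates the delay into a sampling cost and a stopping cost. Theorem 3 solves the Bernoulli case explicitly, and Theorem 4 gives the exact limiting loss of the greedy scheme.

The closest works after [1] are those of Dey [5] and of Naha and Dey [6]. They use nonlinear renewal theory to approximate the performance of detectors powered by harvested energy, in the minimax and Bayesian settings respectively. We are not aware of an earlier lower bound over all sampling and stopping rules in the model of [1] that is accurate to $O(1)$. First order optimality of greedy sampling in the minimax setting is shown in [4], and a continuous time problem is solved in [7]. Constraints that hold in expectation are treated in [8] and [9]. The latter obtains a square-root second order term under a covertness constraint. For unconstrained sampling, higher order expansions are given in [3].

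Several of our tools have precedents. Lorden [10] and Keener [11] used renewal theory to obtain higher order optimality in sequential testing and design. Writing the Bayesian delay through a function of the terminal posterior appears in Beibel [12]. Our thresholds are indices of the kind introduced by Gittins [13]. The proof of Theorem 3 is a convex comparison in the spirit of Hajek [14], and hoarding resembles the save-and-transmit scheme of Ozel and Ulukus [15].

Section II sets up the model. Sections III and IV treat the two constraints, Section V gives an example, and Section VI concludes. The longer proofs are in the appendices.

## II. Model

The change-point $\Lambda$ has the prior

$$P(\Lambda=0)=\pi,\qquad P(\Lambda=\lambda)=(1-\pi)\rho(1-\rho)^{\lambda-1},\quad\lambda\ge1,\tag{1}$$

with $0\le\pi<1$ and $0<\rho<1$. Given $\Lambda$, the variables $X_1,X_2,\dots$ are independent, with density $f_0$ for $k<\Lambda$ and $f_1$ for $k\ge\Lambda$. Put

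$$L=f_1/f_0,\quad l=\log L,\quad D=D(f_1\|f_0),\quad d=|\log(1-\rho)|,\quad b=|\log\alpha|.$$

We always assume $0<D<\infty$. We write $P$ for the Bayesian measure. Under $P_1$ all $X_k$ have density $f_1$, and under $P_\infty$ they all have density $f_0$. Since $P_1(l<-y)\le e^{-y}$, we have $\mathbb E_1l^+\le D+1$. With $H_2$ the binary entropy in nats, the entropy of $\Lambda$ is $H(\Lambda)=H_2(\pi)+(1-\pi)H_2(\rho)/\rho$.

The observer has capacity $C$ and starts with $N_0=N\le C$ rights. In slot $k$ she receives $\nu_k\in\{0,1,\dots\}$ rights, where the process $\nu$ is independent of $(\Lambda,X_1,X_2,\dots)$. She then holds $a_k=N_{k-1}+\nu_k$ rights, chooses $\mu_k\in\{0,1\}$ with $\mu_k\le a_k$, and keeps

$$N_k=\min\{C,\ a_k-\mu_k\}.$$

She sees $Z_k=X_k$ if $\mu_k=1$. Otherwise $Z_k$ is a null symbol and $L(Z_k)=1$.

Let $\mathcal F_k$ be generated by $\nu_1,\dots,\nu_k$, by $Z_1,\dots,Z_k$, and by an independent randomization. The choice $\mu_k$ depends on $\mathcal F_{k-1}$ and $\nu_k$, and we regard it as defined for all $k$. The alarm $\tau$ is an $\mathcal F_k$-stopping time. In particular it may use $N_k$, as the optimal rule of [1, Theorem 4] does. Define

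$$\mathrm{ADD}=\mathbb E(\tau-\Lambda)^+,\qquad \mathrm{PFA}=P(\tau<\Lambda),\qquad \mathrm{ADD}^*(\alpha)=\inf_{(\tau,\mu):\ \mathrm{PFA}\le\alpha}\mathrm{ADD}.$$

It suffices to consider rules with $\mathbb E\tau<\infty$.

Let $\pi_k=P(\Lambda\le k\mid\mathcal F_k)$ and $x_k=\pi_{k-1}+(1-\pi_{k-1})\rho$. We work with $U_k=-\log(1-\pi_k)$. Bayes' rule gives

$$U_k=U_{k-1}+d+\log\big(1-x_k+x_kL(Z_k)\big),\qquad 1-x_k=e^{-U_{k-1}-d}.\tag{2}$$

The density of $P$ with respect to $P_\infty$ on $\mathcal F_k$ is

$$W_k=\sum_{\lambda\ge0}P(\Lambda=\lambda)\prod_{j=\lambda\vee1}^kL(Z_j)=e^{U_k-U_0-dk}.\tag{3}$$

The prior is memoryless, so $\mathbb E(\Lambda-\tau)^+=\mathrm{PFA}/\rho$. Hence

$$\mathrm{PFA}=\mathbb Ee^{-U_\tau},\qquad \mathrm{ADD}=\mathbb E\tau-\frac{1-\pi}{\rho}+\frac{\mathrm{PFA}}{\rho}.\tag{4}$$

The *greedy scheme* of [1] is $\tilde\mu_k=\mathbf 1\{a_k\ge1\}$ with $\tilde\tau=\inf\{k\ge0:\pi_k\ge1-\alpha\}$. By (4) it meets the false alarm constraint.

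## III. Problems with an Arbitrary Sampling Right Constraint

In this section $\nu$ may have any law, and $C$ may be infinite. Let $A_k=\sum_{j\le k}\mu_j$, and let $\tilde A_k$ be the same count for the greedy strategy.

**Lemma 1.** *Run the greedy strategy and any other strategy on the same arrivals, giving the greedy strategy at least as many initial rights. Then $A_k\le\tilde A_k$ for all $k$.*

*Proof.* Put $B_k=A_k+N_k$. Then $A_k\le\min\{A_{k-1}+1,\ B_{k-1}+\nu_k\}$, with equality for the greedy strategy. Also $B_k=\min\{A_k+C,\ B_{k-1}+\nu_k\}$. Both right-hand sides are monotone, so induction gives $A_k\le\tilde A_k$ and $B_k\le\tilde B_k$. ∎

**Theorem 1.** *For every replenishing process, every $N$ and $C$, and every $\alpha\in(0,1)$,*

$$\mathrm{ADD}(\tilde\tau,\tilde\mu)\le \mathrm{ADD}^*(\alpha)+\frac{H(\Lambda)+(D+1)/\rho+4}{d}+2+\frac1\rho .$$

*The bound remains true if the competing schemes know the whole sequence $\nu$ in advance.*

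*Proof.* See Appendix A. ∎

**Corollary 1.**

(i) *If $\tilde A_k/k$ converges almost surely to a constant $\tilde p$, then $\mathrm{ADD}^*(\alpha)\sim b/(\tilde pD+d)$ as $\alpha\to0$.*

(ii) *Suppose that $\nu\equiv0$ and $\mathbb E_1l^2<\infty$. Then, as $\alpha\to0$ and uniformly in $N$,*

$$\mathrm{ADD}^*(\alpha)=\frac{b}{D+d}+\frac{D}{d(D+d)}\,\mathbb E_1\Big(b-Nd-\sum_{i=1}^Nl(X_i)\Big)^++O(1).$$

*In particular,*

$$\mathrm{ADD}^*(\alpha)=\max\Big\{\frac b{D+d},\ \frac{b-ND}{d}\Big\}+O(\sqrt b).$$

*In both cases the greedy scheme has the same expansion.*

*Proof.* See Appendix A. ∎

**Remark 1.** Part (i) contains Theorems 5 and 6 of [1] without their convergence assumptions. Part (ii) closes the gap between the two bounds in [1, Section III-B].

## IV. Problems with the Stochastic Sampling Right Constraint

From now on $C<\infty$, and the $\nu_k$ are i.i.d. with $p_i=P(\nu_k=i)$ and $0<p_0<1$. We also assume:

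- **(A1)** $\mathbb E_1l^2<\infty$.
- **(A2)** There is no $a>0$ such that $d\in a\mathbb Z$ and $P_1(l\in a\mathbb Z)=1$.

Under greedy sampling, state $0$ of the chain $N_k$ is reachable from every state and has a self-loop. Hence $\tilde p=\lim_kP(\tilde\mu_k=1)$ exists and does not depend on $N$. Put $q=\tilde pD+d$.

### A. An Exact Delay Identity

Let $\tilde A_k^{(n)}$ be the greedy count when $N_0=n$. Define

$$h(n)=\lim_{k\to\infty}\mathbb E\big[\tilde A_k^{(n)}-\tilde A_k^{(0)}\big].$$

This is the number of extra observations that $n$ stored rights are worth. Put $w(0)=0$ and

$$w(a)=1+h((a-1)\wedge C)-h(a\wedge C),\qquad a\ge1.$$

Appendix B shows that $w(a)$ is the probability that a right saved at level $a$ is lost to overflow if sampling is greedy afterwards.

Let $K(x)=D(xf_1+(1-x)f_0\,\|\,f_0)$. This function is convex and strictly increasing on $[0,1]$, with $K(0)=0$ and $K(1)=D$. The *sampling cost* of slot $k$ is

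$$r_k=\mu_k\big(D-K(x_k)\big)+(1-\mu_k)\,D\,w(a_k)\in[0,D].$$

**Proposition 1.** *For every sampling strategy and every $\tau$ with $\mathbb E\tau<\infty$,*

$$q\,\mathbb E\tau=\mathbb E\big[U_\tau+Dh(N_\tau)\big]-U_0-Dh(N)+\mathbb E\sum_{k=1}^\tau r_k.\tag{5}$$

*Proof.* See Appendix B. ∎

The last term of (5) leads to a sampling problem and the first to a stopping problem. Neither problem involves $\alpha$.

### B. The Sampling Problem

Let $R(\mu)=\mathbb E\sum_{k\ge1}r_k$ and $R^*(\pi,N)=\inf_\mu R(\mu)$. Set $R_0=0$ and

$$R_{t+1}(\pi,n)=\sum_ip_i\min\Big\{Dw(n+i)+R_t\big(x,(n+i)\wedge C\big),\ \ D-K(x)+\mathbb ER_t\big(\pi',(n+i-1)\wedge C\big)\Big\}.\tag{6}$$

Here $x=\pi+(1-\pi)\rho$ and $\pi'=xL(X)/(1-x+xL(X))$, where $X$ has density $xf_1+(1-x)f_0$. The second option, which is to sample, is available only if $n+i\ge1$. Finally, put

$$B(\pi)=H_2(\pi)+(1-\pi)\frac{H_2(\rho)+D(1-\rho)}{\rho}.$$

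**Proposition 2.**

(i) *For every strategy, with $I$ denoting mutual information,*

$$R(\mu)=D\,\mathbb E\sum_{1\le k<\Lambda}\mu_k+I(\Lambda;\mathcal F_\infty)+D\,\mathbb E\sum_{k\ge1}(1-\mu_k)w(a_k).\tag{7}$$

(ii) *If $\mu$ is greedy after a finite stopping time $\varsigma$, then $\mathbb E\sum_{k>\varsigma}r_k\le\mathbb EB(\pi_\varsigma)$.*

(iii) *We have $0\le R^*(\pi,n)-R_t(\pi,n)\le B(1-(1-\pi)(1-\rho)^t)$, and $R^*$ is a fixed point of (6). The stationary strategy $\mu^\circ$ that takes the minimizing option at this fixed point satisfies $R(\mu^\circ)=R^*$.*

*Proof.* See Appendix B. ∎

### C. The Stopping Problem

Let $P^n$ denote $P_1$ with $N_0=n$ and greedy sampling, and put

$$S_k=dk+\sum_{j\le k}l(Z_j).$$

Consider the auxiliary problem

$$v(s,n)=\inf_{\sigma\ge0}\mathbb E^n\big[e^{-s-S_\sigma}+q\sigma\big]$$

and the thresholds

$$\beta^*(n)=\log\sup_{\sigma\ge1}\frac{1-\mathbb E^ne^{-S_\sigma}}{q\,\mathbb E^n\sigma},\qquad 0\le n\le C.\tag{8}$$

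Both extrema are over stopping times with finite mean. The supremum in (8) is at most $1/q$, and taking $\sigma=1$ shows that it is at least $\rho/q$.

For a vector $\beta=(\beta(0),\dots,\beta(C))$, define under $P^0$

$$\bar S_k=S_k-\beta(N_k)+\beta(0),\qquad J_k=\Big(\bar S_k-\max_{0\le j<k}\bar S_j\Big)^+,$$

and $T=\inf\{k\ge1:N_k=0,\ J_k>0\}$. Appendix C shows that $\mathbb E^0T<\infty$ and that

$$\mathbb EF(O_\beta,M_\beta)=\frac1{q\,\mathbb E^0T}\,\mathbb E^0\sum_{k=1}^T\int_0^{J_k}F(y,N_k)\,dy\tag{9}$$

defines a probability law. It is the limiting joint law of the overshoot and the stock of rights when the boundary $\beta$ is crossed. Put

$$\zeta(\beta)=\mathbb Ee^{-\beta(M_\beta)-O_\beta},\qquad \chi(\beta)=\mathbb E\big[\beta(M_\beta)+O_\beta+Dh(M_\beta)\big],$$

and let $\gamma(\beta)=\log\zeta(\beta)+\chi(\beta)$ and $\gamma^*=\gamma(\beta^*)$.

**Proposition 3.**

(i) *Under $P_1$, every sampling strategy that starts with at most $n$ rights, and every stopping time $\sigma$ with finite mean, satisfy $\mathbb E_1[e^{-s-S_\sigma}+q\sigma]\ge v(s,n)$.*

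(ii) *$\zeta(\beta^*)=1$ and $\gamma^*=\min_\beta\gamma(\beta)$.*

(iii) *The function $\varphi(s,n)=v(s,n)-1+s+Dh(n)$ is nonnegative and tends to $\gamma^*$ as $s\to-\infty$.*

*Proof.* See Appendix C. ∎

### D. Asymptotically Optimal Solution

Take a strategy $\mu$ and a vector $\beta$, neither depending on $\alpha$. The *two-phase scheme* $(\mu,\beta)$ works as follows.

1. Sample according to $\mu$ up to and including the first slot with $\pi_k\ge1-\sqrt\alpha$, and sample greedily afterwards.
2. Stop at the first $k$ with $1-\pi_k\le\alpha e^{-\beta(N_k)}$.

The greedy scheme is the case $(\tilde\mu,0)$.

**Proposition 4.** *If $R(\mu)<\infty$, then as $\alpha\to0$ the two-phase scheme satisfies $\mathrm{PFA}=\alpha\zeta(\beta)(1+o(1))$ and*

$$\mathrm{ADD}=\frac{b+\log(1-\pi)-Dh(N)+R(\mu)+\chi(\beta)}q-\frac{1-\pi}\rho+o(1).$$

*Proof.* See Appendix D. ∎

**Theorem 2.** *As $\alpha\to0$,*

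$$\boxed{\ \mathrm{ADD}^*(\alpha)=\frac{|\log\alpha|+\log(1-\pi)-Dh(N)+R^*(\pi,N)+\gamma^*}{\tilde pD+|\log(1-\rho)|}-\frac{1-\pi}\rho+o(1).\ }\tag{10}$$

*The two-phase scheme $(\mu^\circ,\beta^*)$ has this delay and has $\mathrm{PFA}=\alpha(1+o(1))$. When run at a suitable level $\alpha(1-o(1))$, it satisfies $\mathrm{PFA}\le\alpha$ and still attains (10).*

*Proof.* See Appendix E. ∎

**Remark 2.** Condition (A1) cannot be dropped. If (A2) holds and (A1) fails, then $\mathrm{ADD}^*(\alpha)-b/q\to\infty$. This is proved at the end of Appendix E.

In general $\mu^\circ$ is computed offline from (6), and one table serves every $\alpha$. For Bernoulli replenishment no table is needed. Define the *hoarding strategy*

$$\hat\mu_k=\mathbf 1\{a_k=C+1\},$$

which samples only when a right would otherwise be lost.

**Theorem 3.** *Suppose that $p_0+p_1=1$. Then $q=p_1D+d$, $h(n)=n$, and $R(\hat\mu)=R^*$. If $C\ge1$, then $R(\tilde\mu)>R^*$. Moreover,*

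$$\gamma^*=\gamma(0)=\log\zeta(0)+\frac{\mathbb E^0S_T^2}{2\,\mathbb E^0S_T},\qquad \zeta(0)=\frac{1-\mathbb E^0e^{-S_T}}{\mathbb E^0S_T},$$

*where $S_T$ is the first strict ascending ladder height of the random walk with steps $d+\nu_kl(X_k)$.*

*Consequently, (10) is attained with $\mathrm{PFA}=\alpha(1+o(1))$ by the following scheme: hoard until $\pi_k\ge1-\sqrt\alpha$, then sample greedily, and stop when $\pi_k\ge1-\alpha/\zeta(0)$.*

*Proof.* See Appendix F. ∎

### E. The Loss of the Greedy Scheme

We compare the greedy scheme with the optimum at its actual false alarm probability. A loss measured in this way cannot be removed by recalibrating the threshold.

**Theorem 4.** *As $\alpha\to0$,*

$$\mathrm{ADD}(\tilde\tau,\tilde\mu)-\mathrm{ADD}^*\big(\mathrm{PFA}(\tilde\tau,\tilde\mu)\big)\ \longrightarrow\ \Delta=\frac{R(\tilde\mu)-R^*+\gamma(0)-\gamma^*}{q}.$$

(i) *If $C\ge1$, and either $p_0+p_1=1$ or $P_1(L<1-\rho)>0$, then $\Delta>0$.*

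(ii) *If $\mathbb E\nu_1\le1$, then for fixed $N$,*

$$\liminf_{C\to\infty}\Delta\ \ge\ \frac{(1-p_0)D}{D+d}\cdot\frac{(1-\pi)(1-\rho)}{\rho}.$$

*Proof.* See Appendix G. ∎

The condition $P_1(L<1-\rho)>0$ holds, for example, for every Gaussian mean shift. Part (ii) shows that with a large capacity the loss is at least of the order of the mean time until the change.

## V. Numerical Example

Take Bernoulli replenishment with $p=p_1$, and let $\pi=0$ and $N=0$. Let $T_C$ be the time of the $C$-th arrival. Then

$$\mathbb E(1-\rho)^{T_C}=\theta^C,\qquad \theta=\frac{p(1-\rho)}{1-(1-p)(1-\rho)}.$$

The greedy strategy samples at every arrival, and hoarding samples at every arrival after $T_C$. Their expected numbers of pre-change samples are $p(1-\rho)/\rho$ and $\theta^Cp(1-\rho)/\rho$.

Let $\tilde I$ and $\hat I$ be their mutual information terms in (7). Condition on $T_C$ and apply the chain rule with the indicator of $\{\Lambda>T_C\}$. Memorylessness and the concavity of $H_2$ give

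$$\theta^C\tilde I\le\hat I\le\theta^C\tilde I+H_2(\theta^C).$$

Also $0\le\tilde I\le H_2(\rho)/\rho$. Theorems 3 and 4 therefore yield

$$(1-\theta^C)\frac{Dp(1-\rho)}\rho-H_2(\theta^C)\ \le\ q\Delta\ \le\ (1-\theta^C)\frac{Dp(1-\rho)+H_2(\rho)}\rho .$$

In particular $\Delta\to C/p$ as $\rho\to0$. For rare changes, the greedy scheme loses the mean time needed to fill the store.

For $f_0=\mathcal N(0,1)$, $f_1=\mathcal N(1,1)$, $p=0.1$, $\rho=10^{-3}$ and $C=20$, these bounds give a limiting loss $167\le\Delta\le205$ slots. For scale, the first order term $b/q$ is about $226$ slots at $\alpha=10^{-5}$.

## VI. Conclusion

Greedy sampling with a posterior threshold is optimal up to a constant under every sampling right constraint of the form considered here. Under i.i.d. replenishment and finite capacity, we have determined the optimal delay up to $o(1)$. It is attained by a sampling rule that does not depend on $\alpha$, followed by greedy sampling with thresholds that depend on the stock of rights. The $o(1)$ expansion does not cover lattice likelihood ratios, dependent replenishment or infinite capacity, although Theorem 1 does.

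## Appendix A: Proofs of Theorem 1 and Corollary 1

We first record a lemma that is used throughout.

**Lemma 2.** *Let $Y$ be a real adapted process with $\mathbb E[e^{-(Y_k-Y_{k-1})}\mid\text{past}]\le e^{-d}$.*

(a) *For a finite stopping time $\sigma$, the variable $Q_\sigma=\sup_{j\ge0}\{dj-(Y_{\sigma+j}-Y_\sigma)\}$ satisfies $\mathbb EQ_\sigma\le1$. For any random $\Gamma\ge0$, the process reaches $Y_\sigma+\Gamma$ at most $(\Gamma+Q_\sigma)/d+1$ steps after $\sigma$.*

(b) *Suppose also that $P(Y_k-Y_{k-1}>d+y\mid\text{past})\le P_1(l>y)$ for $y\ge0$. If $\sigma\ge1$ and $Y_{\sigma-1}<z$ for a constant $z$, then*

$$P(Y_\sigma>z+d+y)\le\frac e\rho\sum_{j\ge0}P_1(l>y+j),\qquad y\ge0.$$

*Under (A1) the right-hand side is integrable in $y$.*

*Proof.* (a) The process $e^{dj-(Y_{\sigma+j}-Y_\sigma)}$ is a positive supermartingale starting at $1$. The maximal inequality gives $P(Q_\sigma>y)\le e^{-y}$. The second claim follows pathwise from $Y_{\sigma+j}-Y_\sigma\ge dj-Q_\sigma$.

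(b) By Markov's inequality, $i$ steps after its first visit to a unit interval the process lies in that interval with probability at most $e^{1-di}$. So the expected number of visits is at most $e/\rho$. A jump from $[z-j-1,z-j)$ to above $z+d+y$ has conditional probability at most $P_1(l>y+j)$. Sum over $j$. The integral of the sum is $\sum_j\mathbb E_1(l-j)^+$, which is finite under (A1). ∎

Both hypotheses hold for $S$ under $P_1$. They also hold for $U$ under $P$, for any strategy. Indeed, $\mathbb E[1-\pi_k\mid\mathcal F_{k-1}]=(1-\rho)(1-\pi_{k-1})$, the increment of $U$ is at most $d+l^+(X_k)$, and $f_0\le f_1$ on $\{l>0\}$.

*Proof of Theorem 1.* Let $\xi_1,\xi_2,\dots$ be i.i.d. with density $f_1$ and independent of $\nu$. Put

$$Y_k=U_0+dk+\sum_{i\le\tilde A_k}l(\xi_i),\qquad\sigma_b=\inf\{k\ge0:Y_k\ge b\}.$$

We compare both a general scheme and the greedy scheme with $\mathbb E\sigma_b$, using two different couplings. Everything below remains valid if all of $\nu$ is included in $\mathcal F_0$.

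For any strategy let $\eta_k=\log W_k-\sum_{j=\Lambda\vee1}^kl(Z_j)$, and write $g(\lambda)=P(\Lambda=\lambda)$. By (3), $\eta_k\ge\log g(\Lambda)$. A change of measure gives

$$\mathbb E[e^{\eta_\tau}\mid\Lambda=\lambda]\le\sum_k\mathbb E_\infty[W_k;\tau=k]=1.$$

*Lower bound.* Let $(\tau,\mu)$ have $\mathrm{PFA}\le\alpha$. Realize its $i$-th post-change observation as $\xi_i$, with the sequence $\xi$ independent of $\Lambda$, $\nu$, the randomization and the pre-change data. Let $A'_k$ count the post-change observations up to $k$. Lemma 1 gives $A'_k\le\tilde A_k$.

Consider the filtration generated at time $k$ by $\Lambda$, $\nu$, the randomization, the pre-change data and $\xi_1,\dots,\xi_{\tilde A_k}$. In this filtration $\tau$ is a stopping time and $Y$ satisfies the hypothesis of Lemma 2. By (3),

$$b-Y_\tau=(b-U_\tau)+\eta_\tau+\Big(-\sum_{A'_\tau<i\le\tilde A_\tau}l(\xi_i)\Big).$$

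Each of the three summands $V$ satisfies $\mathbb Ee^V\le1$. For the first this follows from (4), and for the second it was shown above. For the third, condition on $\Lambda$, $\nu$ and $\mathcal F_\tau$. The limits of the sum are then known, and the unused $\xi_i$ are i.i.d. with $\mathbb Ee^{-l(\xi_i)}\le1$.

Since $V^+\le e^{V-1}$, we get $\mathbb E(b-Y_\tau)^+\le3/e$. Lemma 2(a) now gives

$$\mathbb E\sigma_b\le\mathbb E\tau+\frac{1+3/e}{d}+1.\tag{11}$$

*Upper bound.* Let $X'_j=X_j$ for $j\ge\Lambda$, and let $X'_j$ be a fresh draw from $f_1$ for $j<\Lambda$. Realize $Y_k$ as $U_0+dk+\sum_{j\le k}\tilde\mu_jl(X'_j)$, which has the required law. Under greedy sampling, $U_k\ge Y_k-\Gamma$ for all $k$, where

$$\Gamma=-\log g(\Lambda)+\sum_{1\le j<\Lambda}l^+(X'_j),\qquad\mathbb E\Gamma\le H(\Lambda)+\frac{D+1}\rho .$$

Thus $\tilde\tau$ occurs no later than the first time that $Y_k\ge b+\Gamma$. Lemma 2(a) gives

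$$\mathbb E\tilde\tau\le\mathbb E\sigma_b+\frac{\mathbb E\Gamma+1}d+1.\tag{12}$$

Combining (4), (11) and (12) proves the theorem. ∎

The proof also shows that, uniformly in $\alpha$, $N$, $C$ and the law of $\nu$,

$$\mathrm{ADD}^*(\alpha)=\mathbb E\sigma_b+O(1).\tag{13}$$

*Proof of Corollary 1.* (i) The strong law gives $Y_k/k\to\tilde pD+d$, so $\sigma_b/b\to1/(\tilde pD+d)$ almost surely. Since $\sigma_b\le(b+Q_0)/d+1$, dominated convergence and (13) give the claim.

(ii) Here $\tilde A_k=k\wedge N$. Let $\sigma'$ be the passage time over $b$ of the walk $U_0+\sum_{i\le k}(d+l(\xi_i))$, which agrees with $Y$ up to time $N$. Lorden's inequality [16] states that a random walk with step $V$ and $\mathbb EV>0$ has mean overshoot at most $\mathbb E(V^+)^2/\mathbb EV$ at every nonnegative level. By Wald's identity, the walk therefore needs mean time $y/(D+d)+O(1)$ to rise by $y\ge0$. After time $N$, the process $Y$ needs time $\lceil y/d\rceil$. Hence

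$$\mathbb E\sigma_b=\frac b{D+d}+\Big(\frac1d-\frac1{D+d}\Big)\mathbb E[\,b-Y_N;\ \sigma'>N\,]+O(1).$$

On $\{\sigma'\le N\}$ we have $(b-Y_N)^+\le Q_{\sigma_b}$. So the last expectation is $\mathbb E(b-Y_N)^++O(1)$. Dropping $U_0$ changes it by $O(1)$, and the first formula follows.

For the second formula, let $m=N(D+d)$ and $v_1=\mathrm{Var}_1(l)$. If $m\le2b$, the expectation in the first formula is within $\sqrt{Nv_1}=O(\sqrt b)$ of $(b-m)^+$. If $m>2b$, the inequality $(x-a)^+\le x^2/(4a)$ bounds it by $Nv_1/(4(m-b))=O(1)$. ∎

## Appendix B: Proofs of Propositions 1 and 2

*Proof of Proposition 1.* For $1\le n\le C$, run greedy sampling from $n$ and from $n-1$ on the same arrivals. The stocks differ by one until one of two events occurs:

- The upper stock overflows. The two runs then merge with equal counts.
- The upper stock reaches $0$. The two runs then merge with the upper count ahead by one.

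One of these occurs almost surely because $p_0>0$. Hence $h$ exists, and $h(n)-h(n-1)=1-w(n)$ is the probability of the second event. In particular $h\ge0$ and $0\le w\le1$. For $a>C$ we have $w(a)=1$.

Conditioning on the first slot in the definition of $h$ gives $\mathbb E^n[\tilde\mu_1+h(N_1)]=h(n)+\tilde p$. Skipping at level $a_k$ lowers $\mu_k+h(N_k)$ by exactly $w(a_k)$. So every strategy satisfies

$$\mathbb E\big[\mu_k+h(N_k)+(1-\mu_k)w(a_k)\mid\mathcal F_{k-1}\big]=h(N_{k-1})+\tilde p.\tag{14}$$

Given $\mathcal F_{k-1}$ and $\nu_k$, the variable $X_k$ has density $x_kf_1+(1-x_k)f_0$. By (2),

$$\mathbb E[U_k-U_{k-1}\mid\mathcal F_{k-1},\nu_k]=d+\mu_kK(x_k).$$

It follows that $U_k+Dh(N_k)+\sum_{j\le k}r_j-qk$ is a martingale. The conditional absolute means of its increments are bounded, so optional stopping applies when $\mathbb E\tau<\infty$. ∎

In the same way, (14) shows that $S_k+Dh(N_k)-qk$ is a $P^n$-martingale. Thus, for $\mathbb E^n\sigma<\infty$,

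$$q\,\mathbb E^n\sigma=\mathbb E^n[S_\sigma+Dh(N_\sigma)]-Dh(n).\tag{15}$$

*Proof of Proposition 2.* (i) Write $D-K(x)=(1-x)D+(xD-K(x))$. We have $\mathbb E[\mu_k(1-x_k)]=P(\mu_k=1,\Lambda>k)$.

The quantity $x_kD-K(x_k)$ is the mutual information between $\mathbf 1\{\Lambda\le k\}$ and $X_k$, given the past. The law of $X_k$ depends on $\Lambda$ only through this indicator, and $\nu_k$ carries no information about $\Lambda$. By the chain rule,

$$\mathbb E\sum_k\mu_k\big(x_kD-K(x_k)\big)=I(\Lambda;\mathcal F_\infty).$$

(ii) For greedy sampling the last term of (7) vanishes. Hence $R(\tilde\mu)\le D\,\mathbb E(\Lambda-1)^++H(\Lambda)=B(\pi)$. Given $\mathcal F_\varsigma$, the variable $(\Lambda-\varsigma)^+$ has law (1) with parameter $\pi_\varsigma$. Apply the bound conditionally.

(iii) By finite horizon dynamic programming, $R_t$ is the minimum of $\mathbb E\sum_{k\le t}r_k$. So $R_t$ increases with $t$ and $R_t\le R^*$. Now follow a minimizer for $t$ slots and then sample greedily. Part (ii) and the concavity of $B$ give $R^*\le R_t+B(\mathbb E\pi_t)$, which is the stated bound.

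Thus $R_t\uparrow R^*$, and monotone convergence in (6) shows that $R^*$ is a fixed point. Under $\mu^\circ$,

$$R^*(\pi,N)=\mathbb E\Big[\sum_{k\le t}r_k+R^*(\pi_t,N_t)\Big]\ge\mathbb E\sum_{k\le t}r_k.$$

Letting $t\to\infty$ gives $R(\mu^\circ)\le R^*$. ∎

## Appendix C: Proof of Proposition 3

Let $\sigma_\beta(s)=\inf\{k\ge0:s+S_k\ge\beta(N_k)\}$. It has finite mean by Lemma 2(a). The next lemma is a Markov renewal theorem, which we prove directly for this chain.

**Lemma 3.** *Assume (A2), and let $\sigma=\sigma_\beta(s)$. Under each $P^n$, the pair $(s+S_\sigma-\beta(N_\sigma),N_\sigma)$ converges in law to $(O_\beta,M_\beta)$ as $s\to-\infty$.*

*Proof.* Suppose first that $n=0$. The times $k$ with $N_k=0$ and $J_k>0$ form a renewal process whose first epoch is $T$.

*Finite mean.* For $k\ge C$ we have $P^0(N_k=0)\ge p_0^C$. Markov's inequality and a union bound give

$$P^0\Big(\max_{j\le k}S_j-S_k>z\Big)\le e^{-z}/\rho .$$

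Choose $z>0$ so that this is at most $p_0^C/2$. Choose an integer $m$ with $md>z+\max\beta-\min\beta$. Suppose that $N_k=0$, that $\max_{j\le k}S_j-S_k\le z$, and that the next $m$ slots bring no rights. Then $k+m$ is a renewal epoch.

So every large time is a renewal epoch with probability at least $p_0^{C+m}/2$. The elementary renewal theorem gives $\mathbb E^0T<\infty$. By (15), $\mathbb E^0S_T=q\,\mathbb E^0T$. Since $\sum_{k\le T}J_k=S_T$, formula (9) defines a probability law.

*The law of $S_T$ is non-arithmetic.* Suppose that $S_T\in a\mathbb Z$ almost surely. The event $\nu_1=0$ gives $S_T=d$, so $d\in a\mathbb Z$.

Choose $i\ge1$ with $p_i>0$. Consider $\nu_1=i$ followed by a long run of empty slots. Then $j=i\wedge(C+1)$ observations are taken. Whatever their values, a sufficiently long run ends at a renewal epoch, and every finite run has positive probability. Hence $l(X_1)+\dots+l(X_j)\in a\mathbb Z$ almost surely.

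By independence, $l(X_1)$ is almost surely congruent modulo $a$ to a constant $c$ with $jc\in a\mathbb Z$. Then both $d$ and $l(X_1)$ lie in $(a/j)\mathbb Z$, contrary to (A2).

*Renewal equation.* Put $x=\beta(0)-s>0$, so that $\sigma$ is the first time with $\bar S_k\ge x$. For bounded continuous $F$, define

$$u(x)=\mathbb E^0F(\bar S_\sigma-x,N_\sigma),\qquad u_0(x)=\mathbb E^0[F(\bar S_\sigma-x,N_\sigma);\ S_T\ge x].$$

Since $S_T=\max_{k\le T}\bar S_k$, we have

$$u(x)=u_0(x)+\mathbb E^0[u(x-S_T);\ S_T<x].$$

The function $u_0$ is continuous off the countable set of atoms of the variables $\bar S_k$. It is dominated by the monotone integrable function $\|F\|_\infty P^0(S_T\ge x)$. It is therefore directly Riemann integrable.

The key renewal theorem [17, Chapter V] states that, for such $u_0$ and a non-arithmetic positive step with finite mean, $u(x)\to\int_0^\infty u_0(y)\,dy\big/\mathbb E^0S_T$. The levels first crossed at time $k\le T$ form an interval of length $J_k$, so this limit equals (9).

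For general $n$, restart at the first visit to state $0$. The probability of crossing before that visit tends to zero as $s\to-\infty$. ∎

*Proof of Proposition 3.* (i) Realize the $i$-th observation of both the given strategy and the greedy strategy as $\xi_i$. By Lemma 1, the greedy observer can reproduce everything that the other observer has seen. So, conditionally on the randomization, $\sigma$ is also a stopping time for her.

Her statistic at $\sigma$ is the other observer's statistic plus $\sum_{A_\sigma<i\le\tilde A_\sigma}l(\xi_i)$. Given the other observer's information, the limits of this sum are known and its terms are i.i.d. with $\mathbb E_1e^{-l}\le1$. Hence greedy sampling does not increase $\mathbb E_1e^{-S_\sigma}$.

(ii) and (iii). Let $\bar v(s,n)$ be the infimum defining $v(s,n)$, restricted to $\sigma\ge1$. The dynamic programming equation is

$$v(s,n)=\min\{e^{-s},\bar v(s,n)\},\qquad\bar v(s,n)=q+\mathbb E^nv(s+S_1,N_1).$$

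By (8), $\bar v(s,n)\ge e^{-s}$ if and only if $s\ge\beta^*(n)$. Hence $v(s+S_k,N_k)+qk$, stopped at $\sigma_{\beta^*}(s)$, is a nonnegative martingale. Fatou's lemma shows that $\sigma_{\beta^*}(s)$ costs at most $v(s,n)$, so this rule is optimal.

By (15), the cost of any $\sigma$ equals

$$\mathbb E^n\big[e^{-(s+S_\sigma)}+(s+S_\sigma)+Dh(N_\sigma)\big]-s-Dh(n).$$

Since $e^{-y}+y\ge1$ and $h\ge0$, we get $\varphi\ge0$.

For $\sigma=\sigma_\beta(s)$, Lemma 3 gives convergence in law and Lemma 2(b) gives uniform integrability. Therefore

$$\mathbb E^n[e^{-s-S_\sigma}+q\sigma]+s+Dh(n)\ \longrightarrow\ \zeta(\beta)+\chi(\beta)\qquad(s\to-\infty).\tag{16}$$

Adding a constant $c$ to $\beta$ changes this limit to $e^{-c}\zeta(\beta)+c+\chi(\beta)$. The minimum over $c$ is $1+\gamma(\beta)$, attained only at $c=\log\zeta(\beta)$. The optimality of $\sigma_{\beta^*}(s)$ thus gives

$$\zeta(\beta^*)+\chi(\beta^*)\le1+\gamma(\beta)\quad\text{for every }\beta.$$

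Taking $\beta=\beta^*$ forces $\zeta(\beta^*)=1$. The left side is then $1+\gamma^*$, which proves (ii). Applying (16) to $\beta^*$ proves (iii). ∎

## Appendix D: Proof of Proposition 4

Let $\varsigma=\inf\{k:U_k\ge b/2\}$ and $\tau=\inf\{k:U_k\ge b+\beta(N_k)\}$. Both have finite mean by Lemma 2(a), and $1\le\varsigma\le\tau$ for large $b$.

By Lemma 2(b), the variables $U_\varsigma-b/2$ are tight. Hence $s=U_\varsigma-b\to-\infty$ in probability and $P(\tau=\varsigma)\to0$. Also $P(\Lambda>\varsigma)\le e^{-b/2}$.

Condition on $\mathcal F_\varsigma$ and on $\{\Lambda\le\varsigma\}$. The process $S_k=dk+\sum_{j=1}^kl(Z_{\varsigma+j})$, together with $N_{\varsigma+k}$, then has law $P^{N_\varsigma}$. Equation (2) can be written as

$$e^{U_k}=e^{U_{k-1}+d}L(Z_k)+1-L(Z_k).$$

Iterating from $\varsigma$ gives

$$e^{U_{\varsigma+k}-S_k}=e^{U_\varsigma}+\sum_{j=1}^k\big(1-L(Z_{\varsigma+j})\big)e^{-S_j}.$$

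The $j$-th term is at most $e^{-S_j}+e^{-S_{j-1}}$ in absolute value. Thus

$$\sup_k\big|e^{U_{\varsigma+k}-U_\varsigma-S_k}-1\big|\le2e^{-b/2}\sum_{j\ge0}e^{-S_j},$$

and the right side has conditional mean at most $2e^{-b/2}/\rho$. So, for each $\varepsilon>0$, with probability tending to one,

$$\sup_k|U_{\varsigma+k}-b-(s+S_k)|\le\varepsilon.\tag{17}$$

Let $\sigma=\sigma_\beta(s+\varepsilon)$ for this walk. Suppose that (17) holds, that $\tau>\varsigma$, and that the overshoot at $\sigma$ exceeds $2\varepsilon$. Then $U_{\varsigma+k}-b<\beta(N_{\varsigma+k})$ for $k<\sigma$, and the reverse inequality holds at $k=\sigma$. Hence $\tau=\varsigma+\sigma$, and the two overshoots differ by at most $2\varepsilon$.

By (9), $O_\beta$ has a density. Apply Lemma 3, first letting $b\to\infty$ and then $\varepsilon\to0$. This gives

$$(U_\tau-b,\ N_\tau)\ \Rightarrow\ \big(\beta(M_\beta)+O_\beta,\ M_\beta\big).$$

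The variables $U_\tau-b$ are bounded below, and they are uniformly integrable by Lemma 2(b). Consequently

$$e^b\,\mathrm{PFA}\to\zeta(\beta),\qquad\mathbb E[U_\tau-b+Dh(N_\tau)]\to\chi(\beta).$$

Along the trajectory of $\mu$, the time $\varsigma$ increases to infinity with $b$. Monotone convergence gives $\mathbb E\sum_{k\le\varsigma}r_k\to R(\mu)$. Proposition 2(ii) gives $\mathbb E\sum_{k>\varsigma}r_k\le\mathbb EB(\pi_\varsigma)\to0$. Substituting these limits in (5) and (4) completes the proof. ∎

## Appendix E: Proof of Theorem 2

*Upper bound.* Apply Proposition 4 to $(\mu^\circ,\beta^*)$. Propositions 2 and 3 give $R(\mu^\circ)=R^*$, $\zeta(\beta^*)=1$ and $\chi(\beta^*)=\gamma^*$. For fixed $\delta>0$, the scheme run at level $\alpha e^{-\delta}$ is feasible for all small $\alpha$. Its delay exceeds the right side of (10) by $\delta/q+o(1)$. Let $\delta$ tend to zero sufficiently slowly.

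*Lower bound.* Let $(\tau,\mu)$ satisfy $\mathrm{PFA}\le\alpha$ and $\mathbb E\tau<\infty$. All error terms below are uniform over such pairs. Put

$$t=\lceil\sqrt b\,\rceil,\qquad V=U_0+dt+\sum_{k\le t}l^+(X_k).$$

For every strategy $\max_{k\le t}U_k\le V$, and (A1) gives $\mathbb EV^2=O(t^2)$. By (4) and Markov's inequality,

$$P(\tau<t)\le P(U_\tau\le b/2)+P(V>b/2)\le e^{-b/2}+O(t^2/b^2).$$

Hence $tP(\tau<t)\to0$. Replacing $\tau$ by $\tau\vee t$ increases its mean by $o(1)$ and does not increase PFA. We may therefore assume $\tau\ge t$.

Condition on $\mathcal F_t$ and suppose that $\pi_t>0$. Regard $\sigma=\tau-t$ and the remaining sampling decisions as a scheme that starts with $N_t$ rights. In the next display $P_1$, $P_\infty$ and $S$ refer to this continuation. We have $\mathbb E[\sigma\mid\mathcal F_t]\ge\pi_t\,\mathbb E_1\sigma$, and a change of measure gives

$$P(\tau<\Lambda\mid\mathcal F_t)=e^{-U_t}\sum_{k\ge0}e^{-dk}P_\infty(\sigma=k)\ \ge\ e^{-U_t}\,\mathbb E_1e^{-S_\sigma}.$$

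Since $\pi_t\le1$, Proposition 3(i) yields

$$e^bP(\tau<\Lambda\mid\mathcal F_t)+q\,\mathbb E[\tau-t\mid\mathcal F_t]\ \ge\ \pi_t\,v(U_t-b,N_t).$$

This inequality is trivial when $\pi_t=0$. Take expectations, and use $e^b\,\mathrm{PFA}\le1$ and $U_t+Dh(N_t)\ge0$. We obtain

$$1+q\,\mathbb E(\tau-t)\ \ge\ (1+b)\,\mathbb E\pi_t-\mathbb E[U_t+Dh(N_t)]+\mathbb E[\pi_t\,\varphi(U_t-b,N_t)].\tag{18}$$

We estimate the three terms on the right.

- Since $\mathbb E\pi_t=1-(1-\pi)e^{-dt}$, the first term is $1+b+o(1)$.
- Identity (5) at the fixed time $t$ gives $qt-\mathbb E[U_t+Dh(N_t)]\ge-U_0-Dh(N)+R_t(\pi,N)$. By Proposition 2(iii), $R_t\to R^*$.
- We have $\pi_t\to1$ in mean and $U_t-b\le V-b\to-\infty$ in probability, uniformly in the strategy. By Proposition 3(iii), the last term is at least $\gamma^*-o(1)$.

Thus (18) gives

$$q\,\mathbb E\tau\ \ge\ b-U_0-Dh(N)+R^*(\pi,N)+\gamma^*-o(1).$$

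Together with (4), this proves (10). ∎

*Proof of Remark 2.* By (13) and (15), $q\,\mathrm{ADD}^*(\alpha)=b+\mathbb E(Y_{\sigma_b}-b)+O(1)$. Neither these identities nor Lemma 3 use (A1). Fatou's lemma and (9), with $\beta=0$, give

$$\liminf_{b\to\infty}\mathbb E(Y_{\sigma_b}-b)\ \ge\ \mathbb EO_0\ \ge\ \frac{\mathbb E^0J_1^2}{2q\,\mathbb E^0T}.$$

If (A1) fails, then $\mathbb E_1(l^+)^2=\infty$, so the right side is infinite. ∎

## Appendix F: Proof of Theorem 3

With Bernoulli arrivals, greedy sampling never overflows. Hence $\tilde p=p_1$, $h(n)=n$ and $w(a)=\mathbf 1\{a=C+1\}$ for $0\le a\le C+1$. Under $P^0$ the stock stays at $0$. So $M_\beta=0$, the constant $\gamma(\beta)$ does not depend on $\beta$, and (9) gives the stated formulas. Once the claims about $R$ are proved, the last assertion follows from Proposition 4 with $\beta\equiv\log\zeta(0)$.

Condition on the whole arrival sequence and on the randomization. Call slot $k$ a *release* if $\mu_k=1$ or $a_k=C+1$. At a release, $N_k=a_k-1$ and $r_k=D-\mu_kK(x_k)$. In every other slot, $N_k=a_k$ and $r_k=0$.

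Let $t_i$ be the time of the $i$-th release, and let $\hat t_i$ be the time of arrival number $C-N+i$. Since $N_k\le C$, every strategy has $t_i\le\hat t_i$. Hoarding has $t_i=\hat t_i$ and samples at every release.

Put $G_k=P(\Lambda>k)$, $y_0=1$ and $y_i=W_{t_i}$. By (2) and (3), $(1-x_k)W_{k-1}=G_k$, and $W$ is constant between releases. Therefore

$$y_i=y_{i-1}+u_i\big(L(X_{t_i})-1\big),\qquad u_i=\mu_{t_i}(y_{i-1}-G_{t_i})\in[0,\ y_{i-1}-G_{\hat t_i}].$$

Hoarding always takes the right endpoint of this interval. The choice $u_i$ is determined by the data from the first $i-1$ releases, whose likelihood ratio is $y_{i-1}$. So

$$\mathbb E\sum_{i=1}^mr_{t_i}=mD-\mathbb E_\infty\sum_{i=1}^my_{i-1}K(u_i/y_{i-1}).\tag{19}$$

Set $\psi_m=0$. For $i=m,\dots,1$ and $y\ge G_{\hat t_i}$, define

$$\Psi_i(y,u)=yK(u/y)+\mathbb E_\infty\psi_i\big(y+u(L-1)\big),\qquad\psi_{i-1}(y)=\Psi_i(y,\ y-G_{\hat t_i}),$$

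where $0\le u\le y-G_{\hat t_i}$. The argument of $\psi_i$ is at least $G_{\hat t_i}$, so it lies in the domain of $\psi_i$.

The function $(y,u)\mapsto yK(u/y)$ is the perspective of a convex function, so it is jointly convex. By backward induction, each $\psi_i$ is convex and $0\le\psi_i(y)\le(m-i)Dy$.

The map $u\mapsto\mathbb E_\infty\psi_i(y+u(L-1))$ is convex. Since $\mathbb E_\infty L=1$, Jensen's inequality shows that it is smallest at $u=0$. It is therefore nondecreasing, and so is $\Psi_i(y,\cdot)$. Telescoping gives

$$\psi_0(1)-\mathbb E_\infty\sum_{i=1}^my_{i-1}K(u_i/y_{i-1})=\sum_{i=1}^m\mathbb E_\infty\big[\psi_{i-1}(y_{i-1})-\Psi_i(y_{i-1},u_i)\big].$$

Every term on the right is nonnegative, and all of them vanish under hoarding. The first term is at least $K(1-G_{\hat t_1})-K(u_1)$. Use (19), average over the arrivals and the randomization, and let $m\to\infty$. We obtain

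$$R(\mu)\ \ge\ R(\hat\mu)+\mathbb E\big[K(1-G_{\hat t_1})-K(u_1)\big]\ \ge\ R(\hat\mu).$$

If $C\ge1$, greedy sampling has $t_1<\hat t_1$ with positive probability. Since $K$ is strictly increasing, $R(\tilde\mu)>R(\hat\mu)$. ∎

## Appendix G: Proof of Theorem 4

The limit follows from Proposition 4 applied to $(\tilde\mu,0)$ and from Theorem 2 at level $\alpha\zeta(0)(1+o(1))$. Both $R(\tilde\mu)-R^*$ and $\gamma(0)-\gamma^*$ are nonnegative.

*Part (i).* The Bernoulli case follows from Theorem 3. So assume that $p_i>0$ for some $i\ge2$ and that $P_1(l<-d)>0$. We show that $\gamma(0)>\gamma^*$.

We first prove that $\beta^*(n)>\beta^*(0)$ for every $n\ge1$. The functions $v$ and $\bar v$ are finite and concave in $e^{-s}$, so they are continuous in $s$. At $s=\beta^*(0)$ we therefore have $\bar v(s,0)=e^{-s}$. By Proposition 3(i), $v$ is nonincreasing in $n$.

Compare the first step from $(s,n)$ with the first step from $(s,0)$. If $\nu_1\ge1$, both observers sample, and the one that started from $n$ keeps at least as many rights. If $\nu_1=0$, only the one that started from $n$ samples, and

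$$\mathbb E_1v(s+d+l,n-1)\le\mathbb E_1v(s+d+l,0)<\mathbb E_1e^{-s-d-l}\le e^{-s-d}=v(s+d,0).$$

The strict inequality holds because $s+d+l<\beta^*(0)$ with positive probability. Thus $\bar v(s,n)<e^{-s}$, which means $\beta^*(n)>\beta^*(0)$.

Now take $n=(i-1)\wedge C\ge1$ and $c=\log\zeta(0)$. For the constant threshold $c$, the limit in (16) is $1+\gamma(0)$. It suffices to improve this limit strictly. Since $\beta^*(0)<\beta^*(n)$, at least one of the following cases holds.

*Case 1: $c<\beta^*(n)$.* Continue optimally after crossing $c$. By Lemma 3, the saving tends to

$$\mathbb E\big[e^{-c-O_0}-v(c+O_0,M_0)\big].$$

Consider the term $k=1$ in (9) on the event $\{\nu_1=i,\ l(X_1)>0\}$. It shows that $P(M_0=n,\ O_0<\beta^*(n)-c)>0$. So the limiting saving is positive.

*Case 2: $c>\beta^*(0)$.* Lower the threshold in state $0$ to some $c'\in(\beta^*(0),c)$, and call the new vector $\beta'$. The two rules differ only when the new one stops in state $0$ at a position $y\in[c',c)$. By (8), continuing from there for a time $\sigma\ge1$ costs more than stopping by

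$$q\,\mathbb E^0\sigma-e^{-y}\big(1-\mathbb E^0e^{-S_\sigma}\big)\ \ge\ q\big(1-e^{\beta^*(0)-c'}\big)>0.$$

The probability of this event tends to $P(M_{\beta'}=0,\ O_{\beta'}<c-c')$. This is positive by the term $k=T$ in (9), so the limiting saving is again positive.

In both cases $\gamma^*<\gamma(0)$.

*Part (ii).* By Appendix B, for $1\le a\le C$ the number $w(a)$ is the probability that a random walk with steps $\nu_k-1$, started at $a$, exceeds $C$ before it hits $0$. When $\mathbb E\nu_1\le1$ and $p_0>0$, this walk hits $0$ almost surely. Hence $w(a)\to0$ as $C\to\infty$ for each fixed $a$.

Consider the strategy that waits for $t$ slots and then samples greedily. By bounded convergence, the expected cost of its first $t$ slots tends to zero as $C\to\infty$. Proposition 2(ii) gives

$$\limsup_{C\to\infty}R^*\le B\big(1-(1-\pi)(1-\rho)^t\big).$$

Since $t$ is arbitrary, $R^*\to0$.

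Greedy sampling observes in every slot with $\nu_k\ge1$. By (7),

$$R(\tilde\mu)\ \ge\ D(1-p_0)\,\mathbb E(\Lambda-1)^+=D(1-p_0)\frac{(1-\pi)(1-\rho)}{\rho}.$$

Finally $q\le D+d$, and the claim follows. ∎
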